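\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}

\begin{document}

\title{A Short Proof of Polynomial Representation by Deep\\ Neural Networks with ${\rm ReLU}^k$ Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Mao and Xu proved that a ReLU$^k$ network of depth $L$ represents every polynomial of degree at most $k^L$, with explicit bounds on its width, its number of parameters and the size of its weights. We give a short, self-contained proof of this theorem. A single Lagrange interpolation formula gives all the weights in closed form, and the product rule bounds them. No induction on the dimension and no estimate for inverse Vandermonde matrices is needed. The proof also improves the bounds on the width and on the output weights. Separately, we give a short derivation of the adaptive approximation rate on variation spaces from the known rate for shallow networks.
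\end{abstract}

\section{Introduction}
Many approximation results for neural networks are proved by first building polynomials inside the network. A ReLU network is piecewise linear, so it can only approximate a nonlinear polynomial \cite{yarotsky}. With the activation ReLU$^k$, $k\geq2$, polynomials can be represented exactly \cite{mhaskar,li,xu,chen}.

He, Mao and Xu \cite[Theorem 1]{hmx} gave a quantitative version of this fact, which controls the depth, the width, the number of parameters and their size at the same time. The work in their proof is to write a polynomial of degree $n$ as a combination of few $n$-th powers of affine functions, with bounded coefficients. They argue by induction on the number of variables and invert a Vandermonde matrix at each step. They then bound the inverse by a theorem of Gautschi \cite{gautschi}, evaluated at centered integer nodes.

The existence of some such combination is classical. It follows from the polarization identity, as in the recent paper of Hu and Xu \cite[Lemma 2.6]{huxu}, whose lemma does not bound the width or the weights. It also follows from a theorem of Biermann \cite{biermann} that the powers $(\beta\cdot z)^n$, with $\beta$ a multi-index of order $n$, form a basis of the homogeneous polynomials of degree $n$; see Reznick \cite[Proposition 2.11]{reznick}. Interpolation at these multi-indices is used in automatic differentiation by Griewank, Utke and Walther \cite{guw}, and in the representation of finite element functions by Hu, Jin and Xu \cite[Section 2.4]{hjx}. De Ryck, Lanthaler and Mishra \cite[Section 3.2]{dlm} use the same basis for tanh networks and do bound the coefficients. However, their bound contains a factor $(n!)^3$ and is too large to give the theorem of \cite{hmx}.

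In this paper, we observe that in Biermann's basis the required bound is immediate. Each Lagrange polynomial is, up to normalization, a product of $n$ linear forms with coefficients in $[-1,1]$, so its partial derivatives of order $n$ are at most $n!$ in absolute value. This observation replaces both the induction and the Vandermonde estimate. The Lagrange polynomials are the classical ones, and the final passage from powers to a deep network is that of \cite{hmx}. We prove both of these steps as well, so the proof of the theorem relies on no cited result.

We close this section with the notation for networks. Section~\ref{sec:poly} contains the whole proof of the main theorem. Section~\ref{sec:var} treats the theorem of \cite{hmx} on variation spaces, and Section~\ref{sec:conc} concludes.

\begin{definition}[ReLU$^k$ networks]
Let $\NN=\{0,1,2,\dots\}$, let $\BB^d$ be the unit ball of $\RR^d$, and for $k\in\NN^+$ let $\sigma_k(t)=\max\{0,t\}^k$, applied to vectors entrywise. A {\rm ReLU}$^k$ network of depth $L$ and widths $n_1,\dots,n_L$ is a function $x\mapsto c\cdot h_L(x)$ on $\BB^d$, where
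$$h_0(x)=x,\qquad h_i(x)=\sigma_k\big(A_ih_{i-1}(x)+b_i\big)\in\RR^{n_i},\quad i=1,\dots,L.$$
It belongs to $\Sigma^k_{n_{1:L}}(B)$ if all entries of the $A_i$ and $b_i$ lie in $[-B,B]$. It belongs to $\Sigma^k_{n_{1:L},M}(B)$ if, in addition, $\|c\|_\infty\leq M$.
\end{definition}

Our networks are disjoint unions of \emph{chains}. A chain has one neuron in each layer, and each of its neurons after the first receives input only from the preceding one.

\section{Representing Polynomials}\label{sec:poly}
We first expand monomials in powers of linear forms and then read off the network. Fix $n,d\in\NN^+$ and put
$$I=\{\beta=(\beta_0,\dots,\beta_d)\in\NN^{d+1}:\ \beta_0+\dots+\beta_d=n\},\qquad \beta!=\beta_0!\cdots\beta_d!.$$

\begin{lemma}\label{lem:powers}
For each $\alpha\in I$ there are numbers $\theta_{\alpha\beta}\in[-1,1]$ such that
\begin{equation}\label{eqn:powers}
z^\alpha=\sum_{\beta\in I}\theta_{\alpha\beta}\,\frac{(\beta\cdot z)^n}{\beta!},\qquad z\in\RR^{d+1}.
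\end{equation}
\end{lemma}

\begin{proof}
For $\beta\in I$, consider the following product of $n$ linear forms in $w\in\RR^{d+1}$:
$$q_\beta(w)=\prod_{i=0}^d\ \prod_{j=0}^{\beta_i-1}\Big(w_i-\frac jn\,(w_0+\dots+w_d)\Big).$$
Its value at $\gamma\in I$ is $\prod_i\prod_{j<\beta_i}(\gamma_i-j)$. This is $\beta!$ if $\gamma=\beta$. Otherwise it is $0$, because $\gamma_i<\beta_i$ for some $i$. The homogeneous polynomials of degree $n$ in $w$ form a space of dimension $|I|$, so the $q_\beta/\beta!$ are its Lagrange basis for the nodes $I$. Expanding $w\mapsto(w\cdot z)^n$ in this basis gives
$$(w\cdot z)^n=\sum_{\beta\in I}q_\beta(w)\,\frac{(\beta\cdot z)^n}{\beta!}.$$
Applying $\frac1{n!}\partial_w^\alpha$ to both sides, we obtain \eqref{eqn:powers} with the constants $\theta_{\alpha\beta}=\frac1{n!}\partial^\alpha q_\beta$.

By the product rule, $\partial^\alpha q_\beta$ is a sum of $n!$ terms, one for each way of matching the $n$ differentiations with the $n$ linear factors. Each term is a product of numbers of the form $1-j/n$ or $-j/n$ with $0\leq j<n$, so it lies in $[-1,1]$. Hence $|\theta_{\alpha\beta}|\leq1$.
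\end{proof}

We can now prove the main theorem. Its exponent $S$ equals $k\frac{k^L-1}{k-1}$ for $k\geq2$, and writing it as a sum also covers $k=1$.

\begin{theorem}[{He, Mao and Xu \cite[Theorem 1]{hmx}}]\label{thm:main}
Let $d,k,L\in\NN^+$ and $B>0$. Put $n=k^L$, $S=k+k^2+\dots+k^L$ and $n_1=\dots=n_L=2(n+1)^d$. Every polynomial $P(x)=\sum_{\|\alpha\|_1\leq n}a_\alpha x^\alpha$ on $\BB^d$ belongs to $\Sigma^k_{n_{1:L},M}(B)$, where
$$M=B^{-S}\Big(\frac n2+1\Big)^{2(d+1)+n}\sum_{\|\alpha\|_1\leq n}|a_\alpha|.$$
The network has at most $2(2L+d)(n+1)^d$ nonzero parameters, and only its output weights depend on $P$.
\end{theorem}

\begin{proof}
Put $z=(1,x)$, and regard each $\alpha$ as an element of $I$ by adding the entry $\alpha_0=n-\|\alpha\|_1$, so that $x^\alpha=z^\alpha$. The affine functions $t_\beta(x)=\beta\cdot z/n$ have coefficients in $[0,1]$, and Lemma~\ref{lem:powers} gives
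\begin{equation}\label{eqn:P}
P=\sum_{\beta\in I}c_\beta\,t_\beta^n=\sum_{\beta\in I}c_\beta\big[\sigma_n(t_\beta)+(-1)^n\sigma_n(-t_\beta)\big],\qquad
c_\beta=\frac{n^n}{\beta!}\sum_\alpha a_\alpha\theta_{\alpha\beta}.
\end{equation}
Since $m!\geq2^{m-1}$ for all $m\in\NN$, we have $\beta!\geq2^{n-d-1}$. Together with $2<(\frac n2+1)^2$, this yields
$$|c_\beta|\leq2^{d+1}\Big(\frac n2\Big)^n\sum_\alpha|a_\alpha|\leq B^SM.$$

For each $\beta\in I$ and each sign, take the chain that applies the map $u\mapsto\sigma_k(Bu)$ to $\pm t_\beta(x)$ a total of $L$ times. Its weights and biases lie in $[-B,B]$, and its last neuron equals $B^S\sigma_n(\pm t_\beta(x))$. Give it the output weight $(\pm1)^nB^{-S}c_\beta$, which lies in $[-M,M]$. By \eqref{eqn:P}, these chains together compute $P$.

There are $2|I|\leq2(n+1)^d$ chains, because $\beta$ is determined by $(\beta_1,\dots,\beta_d)\in\{0,\dots,n\}^d$. Each uses $d+1$ parameters in the first layer, one in each later layer and one in the output, for a total of $d+L+1\leq2L+d$. Setting all parameters of the remaining neurons to zero completes the proof.
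\end{proof}

\begin{remark}
The proof gives more than the statement. The representation holds on all of $\RR^d$ and uses only $2|I|=2\binom{n+d}{d}$ neurons in each layer. Moreover, $\sum_{\beta\in I}n!/\beta!=(d+1)^n$ and $n^n/n!\leq e^n$, so \eqref{eqn:P} gives
$$\sum_{\beta\in I}|c_\beta|\leq\big(e(d+1)\big)^n\sum_\alpha|a_\alpha|.$$
Thus, for fixed $d$ and large $n$, the width is smaller than in \cite{hmx} by a factor close to $d!$, and the superexponential factor $(\frac n2+1)^{2(d+1)+n}$ in $M$ can be replaced by an exponential one.
\end{remark}

\section{Adaptive Approximation in Variation Spaces}\label{sec:var}
The other theorem proved in \cite{hmx} says that one ReLU$^k$ architecture of depth $L$ attains the shallow ReLU$^K$ approximation rate for every $K\in\{k,k^2,\dots,k^L\}$. The argument there fills the spare layers with exact copies of the identity map, obtained from the polynomial construction. Since the theorem places no bound on the output weights, an approximate identity is enough. We obtain one by linearizing the activation, a standard device (see, e.g., \cite{kidger}).

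\begin{lemma}\label{lem:chain}
Let $k,L\in\NN^+$, let $K=k^\ell$ with $1\leq\ell\leq L$, and let $t$ be an affine function on $\RR^d$. Then $\sigma_K(t)$ is a uniform limit on $\BB^d$ of {\rm ReLU}$^k$ networks that consist of one chain of depth $L$, with hidden weights and biases in $[-2,2]$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be small. In layers $2,\dots,L$ use weight $1$ and, unless stated otherwise, bias $0$. If $\ell=L$, the chain with first neuron $\sigma_k(\varepsilon t)$ and output weight $\varepsilon^{-K}$ equals $\sigma_K(t)$. If $\ell<L$, put $m=k^{L-\ell}$. Take the first neuron $\sigma_k(1+\varepsilon t)$, the bias $-1$ in layer $L-\ell+1$, and the output weight $(m\varepsilon)^{-K}$. As $1+\varepsilon t>0$ on $\BB^d$, this chain computes
$$\sigma_K\Big(\frac{(1+\varepsilon t)^m-1}{m\varepsilon}\Big),$$
which tends uniformly to $\sigma_K(t)$ as $\varepsilon\to0$.
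\end{proof}

\begin{definition}[Variation space]
Let $\mathbb P_K^d$ be the set of functions $\sigma_K(\omega\cdot x+b)$ with $\|\omega\|_2=1$ and $|b|\leq1$, and let $H$ be the closed convex hull of $\pm\mathbb P_K^d$ in $L^2(\BB^d)$. The space $\mathcal K_1(\mathbb P_K^d)$ consists of the functions $f$ for which $\|f\|_{\mathcal K_1(\mathbb P_K^d)}=\inf\{R>0:\ f\in RH\}$ is finite.
\end{definition}

As in \cite{hmx}, the starting point is the following rate for shallow networks.

\begin{theorem}[Siegel and Xu \cite{siegel}]\label{thm:sx}
For $K,d\in\NN^+$ there is a constant $C=C(K,d)$ with the following property. For all $f\in\mathcal K_1(\mathbb P_K^d)$ and $N\in\NN^+$, there are real numbers $c_j$ and affine functions $t_j$ such that
$$\Big\|f-\sum_{j=1}^Nc_j\sigma_K(t_j)\Big\|_{L^2(\BB^d)}\leq C\|f\|_{\mathcal K_1(\mathbb P_K^d)}N^{-\frac12-\frac{2K+1}{2d}}.$$
\end{theorem}

\begin{theorem}\label{thm:var}
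Let $d,k,L,N\in\NN^+$ and $n_1=\dots=n_L=N$. For every $K=k^\ell$ with $1\leq\ell\leq L$ and every $f\in\mathcal K_1(\mathbb P_K^d)$,
$$\inf_{g\in\Sigma^k_{n_{1:L}}(2)}\|f-g\|_{L^2(\BB^d)}\leq C(K,d)\|f\|_{\mathcal K_1(\mathbb P_K^d)}N^{-\frac12-\frac{2K+1}{2d}}.$$
The infimum may be restricted to the architecture of $N$ disjoint chains, which has $(d+2L)N$ parameters and does not depend on $K$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:chain} to each of the $N$ terms in Theorem~\ref{thm:sx}. Counting all its biases, a chain has $(d+1)+2(L-1)+1=d+2L$ parameters.
\end{proof}

\begin{remark}
Theorem~\ref{thm:var} implies \cite[Theorem 3]{hmx}, which allows width $2(k+1)N$, hidden weights up to $(\frac k2+1)^4>2$, and $[(4L-2)(k+1)+d]N$ parameters. We neither use nor claim the exact emulation of shallow networks stated in \cite[Lemma 3]{hmx}.
\end{remark}

\section{Conclusions}\label{sec:conc}
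The polynomial representation theorem of He, Mao and Xu, with all of its bounds, follows by differentiating one Lagrange interpolation formula on the simplex. The construction remains explicit, and its hidden layers remain independent of the polynomial. Their adaptive rate on variation spaces can be obtained from the shallow rate without representing polynomials at all.

\begin{thebibliography}{99}

\bibitem{biermann} O.~Biermann. \"Uber n\"aherungsweise Cubaturen. \emph{Monatsh. Math. Phys.}, 14:211--225, 1903.

\bibitem{chen} Q.~Chen, W.~Hao, and J.~He. Power series expansion neural network. \emph{J. Comput. Sci.}, 59:101552, 2022.

\bibitem{dlm} T.~De Ryck, S.~Lanthaler, and S.~Mishra. On the approximation of functions by tanh neural networks. \emph{Neural Networks}, 143:732--750, 2021.

\bibitem{gautschi} W.~Gautschi. On inverses of Vandermonde and confluent Vandermonde matrices III. \emph{Numer. Math.}, 29:445--450, 1978.

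\bibitem{guw} A.~Griewank, J.~Utke, and A.~Walther. Evaluating higher derivative tensors by forward propagation of univariate Taylor series. \emph{Math. Comp.}, 69:1117--1130, 2000.

\bibitem{hmx} J.~He, T.~Mao, and J.~Xu. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.

\bibitem{hjx} J.~Hu, P.~Jin, and S.~Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856, 2026.

\bibitem{huxu} J.~Hu and S.~Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557, 2026.

\bibitem{kidger} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, PMLR 125, pages 2306--2327, 2020.

\bibitem{li} B.~Li, S.~Tang, and H.~Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. arXiv:1903.05858, 2019.

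\bibitem{mhaskar} H.~N. Mhaskar. Approximation properties of a multilayered feedforward artificial neural network. \emph{Adv. Comput. Math.}, 1:61--80, 1993.

\bibitem{reznick} B.~Reznick. Sums of even powers of real linear forms. \emph{Mem. Amer. Math. Soc.}, 96(463), 1992.

\bibitem{siegel} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24:481--537, 2024.

\bibitem{xu} J.~Xu. Finite neuron method and convergence analysis. \emph{Commun. Comput. Phys.}, 28:1707--1745, 2020.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\end{document}
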